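# How Much Source Foresight Lowers Version Innovation Age: Sharp Asymptotics for Scarce Harvested Energy and Large Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy-harvesting sensor reports a finite ergodic Markov source over an erasure channel with feedback and knows the source exactly $w$ slots ahead. We determine how much this knowledge lowers the average uncapped Version Innovation Age (VIA) as the Bernoulli harvesting rate tends to zero. Let $n$ be the mean time needed to harvest the energy for one delivery, and let the number of source changes have rate $\lambda$ and asymptotic variance $\sigma^2>0$. Source-blind updating gives $\lambda n/2$ at best. For a sufficiently large battery, the optimal gain over this value has order $\sqrt{w\ln(n/w^{3/2})}$ when $\ln n\ll w\ll n^{2/3}$, order $n^{1/3}$ when $n^{2/3}\ll w\ll n$, and order $n^{1/3}\ln\min\{w/n,n^{1/3}\}$ when $w\gg n$, including full knowledge of the future. In each regime we identify the leading constant and prove a matching converse for all policies. We also find the required battery size up to a logarithmic factor.

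## I. Introduction

Version-based metrics charge a status update system for the source changes that its receiver has missed. They include the Version Age of Information [1] and the *Version Innovation Age (VIA)* [2]. If the sensor ignores the source, its average VIA is the change rate times its average Age of Information (AoI). The benefit of version-aware scheduling is therefore the amount by which knowledge of the source lowers the VIA below this value.

For energy-harvesting (EH) sensors, the work in [3] showed that battery-adaptive uniform updating is asymptotically AoI-optimal for large batteries, and [4], [5] derived optimal finite-battery threshold policies. In [6], which is our starting point, the authors minimized the VIA of a two-state source over causal policies, established a threshold structure, and evaluated the optimum numerically. The study in [7] used a clairvoyant sampler of a Markov source as a benchmark, but that sampler can afford to sample every transition.

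With a price per update in place of a battery, the VIA cost is that of dynamic acknowledgment [8] and, with time reversed, of lot sizing [9]. For lot sizing with independent demands, [10] studied the best average performance with at most one period of look-ahead. The value of a short look-ahead in a single Brownian stopping problem was studied in [11]. To our knowledge, these works leave open how low the VIA can be under an energy constraint when the future of the source is partly or fully known. Such knowledge is available when versions are released on a schedule. It also bounds what any imperfect predictor can achieve.

This paper answers the question for scarce energy and large batteries. With full knowledge of the source and a battery of size $E_{\max}\gg n^{1/3}\sqrt{\ln n}$, the minimum average VIA is
$$\frac{\lambda n}{2}-\Big(\frac{a_*}{3}+o(1)\Big)\Big(\frac{\sigma^4}{\lambda}\Big)^{1/3}n^{1/3}\ln n,$$
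where $a_*>0$ is universal. Theorem 1 gives the corresponding laws for three ranges of forecast length.

The logarithm appears because the sensor gains by shifting groups of $1,2,4,\dots$ consecutive updates together, and each group size up to $n^{1/3}$ contributes comparably. The constant $a_*$ comes from the theorem of Otto, Palmieri and Wagner on curves in a Brownian potential [12], refined in [13], whose multiscale mechanism goes back to [14]. We use that theorem as a black box. Our contributions are the reduction of VIA scheduling to it with the exact constant, the converses under limited foresight, and matching policies for a finite battery and an unreliable channel.

## II. System Model

We use the model of [6], with a general source and no cap on the VIA. The source $X_t$ is a stationary, irreducible, aperiodic Markov chain on a finite set. Put
$$\xi_t=\mathbb 1(X_t\ne X_{t-1}),\qquad N_t=\sum_{k=1}^t\xi_k,\qquad \lambda=\mathbb E\xi_1,\qquad S_t=N_t-\lambda t .$$
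We assume $\sigma^2=\lim_t \mathbb ES_t^2/t>0$. For the two-state source of [6] with switching probabilities $p,q\in(0,1)$,
$$\lambda=\frac{2pq}{p+q},\qquad \sigma^2=\frac{4pq\,[(1-p)q^2+(1-q)p^2]}{(p+q)^3}. \tag{1}$$

The energy arrivals $b_t$ are i.i.d. Bernoulli($\beta$), and the channel outcomes $h_t$ are i.i.d. Bernoulli($p_s$), with $0<p_s\le1$. The source, energy and channel processes are independent. A transmission ($\alpha_t=1$) uses one unit of stored energy and requires $e_t\ge1$. Its outcome is fed back immediately. From finite initial values, the battery level and the VIA evolve as
$$e_{t+1}=\min\{e_t+b_t-\alpha_t,E_{\max}\},\qquad \Delta_{t+1}=(1-\alpha_th_t)\Delta_t+\xi_{t+1}. \tag{2}$$
A slot with $\alpha_th_t=1$ is a *delivery*.

A policy has *forecast* $w\in\{0,1,\dots,\infty\}$ if $\alpha_t$ depends only on $X_0,\dots,X_{t+w}$, past energy arrivals, past feedback and private randomness. The causal setting of [6] is $w=0$.

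## III. Problem Formulation

Let $\Pi_w$ be the set of policies with forecast $w$, and let $n=1/(\beta p_s)$. Define the optimal VIA and the *gain* by
$$J_w=\inf_{\pi\in\Pi_w}\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\Delta_t,\qquad G_w=\frac{\lambda n}{2}-J_w. \tag{3}$$

We let $\beta\to0$ with the source and $p_s$ fixed, while $w$ and $E_{\max}$ may depend on $\beta$. We write $a\ll b$ for $a/b\to0$. The constants $C,c>0$ depend only on quantities held fixed, and inequalities are asserted for large $n$.

### A. Cost Decomposition

In all lower bounds on the VIA we replace $n$ by $\lfloor n\rfloor$. This changes $\lambda n/2$ by $O(1)$.

Fix a policy and a horizon $T$. Add fictitious deliveries at $0$ and $T$, and replace those after $T$ by $T+n,T+2n,\dots$. This does not increase $\Delta_1,\dots,\Delta_T$. Denote the deliveries by $0=s_0<s_1<\cdots$, with $s_m=T$. Since $h_t$ is independent of $\alpha_t$, energy conservation gives $\mathbb Em\le T/n+e_0+2$.

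*Gap* $i$ is the interval $(s_{i-1},s_i]$. It has length $d_i$ and deviation $u_i=d_i-n$. For $t$ in gap $i$, let $\bar s(t)=\max\{s_{i-1},t-2n\}$ and $z_t=S_{\bar s(t)}-S_t$. Define
$$\psi(u)=\begin{cases}u^2/2,&u\le n,\\ nu-n^2/2,&u>n,\end{cases}\qquad \Psi=\lambda\sum_{i=1}^m\psi(u_i),\qquad Z=\sum_{t=1}^Tz_t .$$
Since $N_t$ is nondecreasing, $\Delta_t\ge\lambda(t-\bar s(t))-z_t$. Also, $\sum_{k=1}^d\min\{k,2n\}\ge nd-n^2/2+\psi(d-n)$. Hence
$$\sum_{t=1}^T\Delta_t\ \ge\ \lambda nT-\frac{\lambda n^2}{2}m+\Psi-Z. \tag{4}$$

Thus $\Psi$ is the cost of uneven spacing, and $Z$ is the reward for timing deliveries to the source. A source-blind policy has $\mathbb EZ=0$, so its average VIA is at least $\lambda n/2$.

### B. Analytical Results

Let $B_1,B_2,\dots$ be independent two-sided standard Brownian motions. For a real sequence $x=(x_0,\dots,x_L)$ with $x_0=0$, set
$$D(x)=\frac12\sum_{i=1}^L(x_i-x_{i-1})^2,\qquad A(x)=\sum_{i=1}^LB_i(x_i)-D(x).$$
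Let $P_L$ be the maximum of $A(x)$ subject to $x_L=0$. By [12, Theorem 2], there is a constant $a_*\in(0,\infty)$ such that
$$P_L/(L\ln L)\to a_*\quad\text{in mean, as $L\to\infty$ along powers of two.} \tag{5}$$
We also need $c_*=\mathbb E\max_y\{B_1(y)-y^2/2\}=0.99619\ldots$, evaluated in [15], and $\kappa=(\sigma^4/\lambda)^{1/3}$.

**Definition 1.** The three forecast regimes and their scales $g$ are as follows, where $\gamma\in(0,1)$ is fixed.

| Regime | Forecast length | $g$ |
|---|---|---|
| short | $\ln n\ll w\ll n^{2/3}$ | $\sigma\sqrt{w\ln(n/w^{3/2})}$ |
| medium | $n^{2/3}\ll w\le(1-\gamma)n$ | $c_*\kappa\,n^{1/3}$ |
| long | $n\ll w\le\infty$ | $a_*\kappa\,n^{1/3}\ln\min\{w/n,\,n^{1/3}\}$ |

In each regime, $g\gg\ln n$ and $g=O(n^{1/3}\ln n)$.

**Proposition 1.** *Fix $\mu\in(0,1]$. In each regime, uniformly over policies and battery sizes,*
$$\limsup_{T\to\infty}\frac1T\,\mathbb E[Z-\mu\Psi]\le(\mu^{-1/3}+o(1))\,g .$$
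*In the long regime this holds even without an energy constraint.*

*Proof:* See Appendix B. ∎

**Definition 2.** An $(L,\nu)$-*plan* selects, with forecast $w$, target slots $0=s_0<\dots<s_L=L\nu$ such that $|s_i-i\nu|\le\nu/4$. Its cost is
$$\mathcal C=\sum_{i=0}^{L-1}\sum_{t=s_i+1}^{s_{i+1}}(N_t-N_{s_i}).$$
It *gains* $g'$ if $\mathbb E\,\mathcal C\le L\nu(\lambda\nu/2-g')$.

**Proposition 2.** *Fix $\theta\in(0,1)$. In each regime there is $L=L(n)\le n^{1/3}$ such that, for any integers $\nu=(1+o(1))n$, some $(L,\nu)$-plan gains $(1-\theta)g$.*

*Proof:* See Appendix C. ∎

**Proposition 3.** *Suppose $\bar E=\min\{E_{\max},\lfloor n\rfloor\}\gg n^{1/3}$. Let $\delta=C_1(\ln n)/\bar E$ for a sufficiently large constant $C_1$, and let $\nu_\pm$ be the integers nearest to $(1\pm\delta)n$. If $L\le n^{1/3}$ and there are $(L,\nu_\pm)$-plans that gain $g'$, where $|g'|\le n$, then*
$$G_w\ge g'-O(1+\delta^2n).$$

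*Proof:* See Appendix D. ∎

Applied to periodic plans, Proposition 3 shows that source-blind updating attains $\lambda n/2+O(1)$ when $E_{\max}\ge\sqrt n\ln n$. This justifies the benchmark in (3).

**Theorem 1.** *In the model of Section II, the following hold as $\beta\to0$ in each regime of Definition 1.*

1. *For every battery size, $G_w\le(1+o(1))g$.*
2. *If $E_{\max}\gg\sqrt{n/g}\,\ln n$, then*
$$J_w=\frac{\lambda n}{2}-(1+o(1))\,g.$$
3. *For finite $E_{\max}$, $G_w\le 2g-cn/E_{\max}^2$. In particular, no policy reaches $\lambda n/2$ when $E_{\max}\ll\sqrt{n/g}$.*

*Proof:* Part 1 follows from (4), the bound on $\mathbb Em$, and Proposition 1 with $\mu=1$. Under the hypothesis of part 2, $\bar E\gg n^{1/3}$ and $\delta^2n=o(g)$. Propositions 2 and 3 then give $G_w\ge(1-\theta-o(1))g$ for every fixed $\theta$. Part 3 is proved in Appendix E. ∎

The same propositions give the offline optimum of the acknowledgment problem of [8] for Markov arrivals.

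**Corollary 1.** *Suppose the whole source is known, the channel is perfect, and the battery is replaced by a price $\Gamma$ per delivery. As $\Gamma\to\infty$, the minimum long-run average of VIA plus payments is*
$$\sqrt{2\lambda\Gamma}-\Big(\frac{a_*}{6}+o(1)\Big)\frac{\sigma^{4/3}}{\sqrt\lambda}\,(2\Gamma)^{1/6}\ln\Gamma .$$

*Proof:* Take $n=\lfloor\sqrt{2\Gamma/\lambda}\rfloor$. By (4) and Proposition 1, the average cost is at least $\lambda n-(1+o(1))g$. Repeating the plan of Proposition 2 with $\nu=n$ costs at most $\lambda n/2+\Gamma/n-(1-\theta)g$. Both $\lambda n$ and $\lambda n/2+\Gamma/n$ equal $\sqrt{2\lambda\Gamma}+O(1)$. Substituting $g=(a_*/3)\kappa n^{1/3}\ln n$ completes the proof. ∎

## IV. Numerical Results

We evaluate the leading terms for $p=0.4$ and $q=0.7$, one of the sources in [6]. By (1), $\lambda\approx0.509$, $\sigma^2\approx0.288$ and $\kappa\approx0.546$. The entries below are values of the asymptotic formulas. They are not simulations or finite-$n$ guarantees.

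| $n$ | $\lambda n/2$ | $g$ at $w=\sqrt n$ | $g$, medium regime | $g$ at $w=\infty$ |
|---|---|---|---|---|
| $10^3$ | $255$ | $4.0$ | $5.4$ | $12.6\,a_*$ |
| $10^6$ | $2.55\times10^5$ | $31.5$ | $54.4$ | $251\,a_*$ |

Under its battery condition, Theorem 1 has three design consequences:

- The source affects the leading gain only through $\lambda$ and $\sigma^2$.
- Lengthening the forecast within the medium regime brings no leading-order benefit. Growth resumes when the forecast spans many updates, and it saturates by $w=n^{4/3}$.
- Even perfect prediction saves only a fraction $\Theta(n^{-2/3}\ln n)$ of the VIA.

## V. Conclusion

We determined the leading-order value of source forecasts for the VIA of an EH sensor with scarce energy and a large battery. The result does not give the gain over the best source-blind policy with the same small, fixed battery. It also leaves open the exact constants for $w=O(\ln n)$ and at the transitions between regimes. We know no closed form for $a_*$.

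## Appendix A: Tools

We use three known facts.

**(F1)** By the Poisson equation of a finite chain, $S_t$ is within a constant of a martingale with bounded increments. Hence, from any initial state, $\mathbb ES_\tau=O(1)$ for bounded stopping times $\tau$, $\mathbb E\max_{t\le k}S_t^2\le Ck$, and Azuma's inequality applies.

**(F2)** From any initial state and for any $k\ge2$, the source can be coupled with a standard Brownian motion $W$ so that $\eta=\sup_{0\le u\le k}|S_{\lfloor u\rfloor}-\sigma W(u)|$ satisfies
$$\Pr[\eta\ge C\ln k+y]\le Ce^{-cy},\qquad y\ge0 .$$
For a stationary start and integer $u$, this is the main theorem of [16] applied to the chain $(X_{t-1},X_t)$. A fixed start coalesces with a stationary one after a time with exponential tails. The oscillations of $W$ on unit intervals have Gaussian tails, which covers real $u$.

**(F3)** If two finite Gaussian families have equal means, and every pairwise difference has no larger variance in the first family, then the expected maximum of the first is no larger (Sudakov–Fernique). If $\Phi$ is the supremum of an almost surely bounded separable Gaussian family with variances at most $v$, then $\mathbb Ee^{a(\Phi-\mathbb E\Phi)}\le e^{a^2v/2}$. See [17, Ch. 2] and [18, Ch. 5].

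Let $F_L=\mathbb E\max_xA(x)$, where $x_L$ is now free. This is finite because $x_i^2\le2LD(x)$. Brownian scaling gives, for $a,b>0$,
$$\mathbb E\max_x\Big\{a\sum_{i=1}^LB_i(x_i)-bD(x)\Big\}=(a^4/b)^{1/3}F_L. \tag{6}$$
Test the case $(a,b)=(1,1/2)$ with a maximizer $x^*$ of $A$. This gives $F_L+\mathbb ED(x^*)/2\le2^{1/3}F_L$, so
$$\mathbb ED(x^*)\le F_L. \tag{7}$$
The same argument gives $\mathbb ED(x^*)\le\mathbb EP_L$ for the maximizer with $x_L=0$.

**Lemma 1.** $\limsup_{L\to\infty}F_L/(L\ln L)\le a_*$.

*Proof:* Fix $\theta\in(0,1)$ and a large $k$. Choose a power of two $L'\in[kL,2kL)$, and let $j=\lfloor(1-\theta)L'/L\rfloor$.

Concatenate $j$ free maximizers of length $L$. A piece starting at height $y$ uses the motions $B_i(y+\cdot)-B_i(y)$. These are independent of the earlier pieces, and $\mathbb EB_i(y)=0$. By reflection symmetry, the pieces can be taken i.i.d. with symmetric endpoints. By (7), the final height has second moment at most $2jLF_L\le2L'F_L$.

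Return linearly to zero over the remaining sites, of which there are at least $\theta L'$. The expected cost is at most $F_L/\theta$. Therefore
$$\mathbb EP_{L'}\ge\Big(j-\frac1\theta\Big)F_L\ge\frac{L'}{L}\Big(1-\theta-\frac{1+1/\theta}{k}\Big)F_L .$$
Let $L\to\infty$ using (5), then $k\to\infty$, and then $\theta\to0$. ∎

For an increasing integer sequence $r$, define $R^r_t=\min\{r_i:r_i\ge t\}-t+1$. If $r$ lists the deliveries, a change in slot $t$ is counted in the VIA for $R^r_t$ slots. The next inequality links schedules to Brownian paths. Its constant must be exactly one for the converse to be sharp.

**Lemma 2.** *Let $r_0<\dots<r_L$ and $r'_0<\dots<r'_L$ be integer sequences with $r_0=r_0'$ and all gaps at most $\Lambda$. For any set of slots $I\subset(r_0,\min\{r_L,r'_L\}]$,*
$$\sum_{t\in I}(R_t^r-R_t^{r'})^2\le\Lambda^2\sum_{i=1}^L|r_i-r'_i| .$$

*Proof:* Each $t$ with $R_t^r\ne R_t^{r'}$ has a next point in each sequence. Assign $t$ to the earlier of these two points. Fix $i$, and suppose by symmetry that $d=r'_i-r_i\ge0$.

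The slots assigned to $r_i$ share a next $r'$-point $r_i+z$, with $z\le d$. They lie in one gap of $r'$, so there are at most $\Lambda-z$ of them.

The slots assigned to $r'_i$ lie in $(r_i,r_i']$, so their number $y$ is at most $d$. They lie in one gap of $r$, so $|R^r_t-R^{r'}_t|\le\Lambda-y$ on them.

Index $i$ therefore contributes at most $z^2(\Lambda-z)+y(\Lambda-y)^2$. If $d\le\Lambda/3$, both terms increase on $[0,d]$, and their sum is at most $d\Lambda(\Lambda-d)\le d\Lambda^2$. Otherwise the sum is at most $8\Lambda^3/27<d\Lambda^2$. ∎

## Appendix B: Proof of Proposition 1

Let $\mathcal F_t$ be generated by $X_0,\dots,X_t$ and by all energy, channel and private randomness. The source is Markov in this filtration. For finite $w$, each $s_i+w$ is a stopping time.

Put $\varepsilon=1/\ln n$, and call gap $i$ *regular* if $|u_i|\le\varepsilon n$. Checking $u_i\le n$ and $u_i>n$ separately shows that an irregular gap satisfies
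$$\psi(u_i)\ge\varepsilon^2n(n+d_i)/6. \tag{8}$$

By (F1), there is $\Omega=C\sqrt{n\ln n}$ such that, for each $t$,
$$\Pr\Big[\max_{0\le k\le4n}|S_{t+k}-S_t|>\Omega\Big]\le n^{-10}.$$
Below we bound increments of $S$ over at most $4n$ slots by $\Omega$. For increments starting at a slot where this fails, we use the trivial bound $4n$. Each such slot adds $O(n^3)$ to the estimates. The expected addition per slot is $o(1)$, and we omit it.

Fix $\theta\in(0,\mu/2)$, and let $\mu'=\mu-2\theta$.

### 1) Short and medium forecasts

For $1\le i\le m$, let $v_i=s_{i-1}+n$, let $\bar u_i$ be $u_i$ clipped to $[-\lfloor\varepsilon n\rfloor,\lfloor\varepsilon n\rfloor]$, and let $\zeta_i=\sum_{k=1}^n(S_{v_i}-S_{v_i+k})$. We claim that
$$\sum_{t\in\text{gap }i+1}z_t\le n(S_{v_i+\bar u_i}-S_{v_i})+\zeta_i+\theta\lambda[\psi(u_i)+\psi(u_{i+1})]+C\Omega^2 . \tag{9}$$

Suppose first that gaps $i$ and $i+1$ are both regular. The left side is the sum of $S_{s_i}-S_t$ over $(s_i,s_{i+1}]$. The first two terms on the right form the same sum over $(v_i,v_i+n]$. The two ranges differ in at most $2|u_i|+|u_{i+1}|$ slots, each contributing at most $\Omega$. Young's inequality gives (9).

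If either gap is irregular, the left side and the first two terms on the right have total absolute value at most $(d_{i+1}+2n)\Omega$. Then (8) gives (9).

Gap 1 contributes at most $\theta\lambda\psi(u_1)+O(n^2)$ to $Z$. The sum over gap $m+1$ is $O(n^2)$. Summing (9) therefore yields
$$Z-\mu\Psi\le\sum_{i=1}^m\big(V_i+\zeta_i+C\Omega^2\big)+O(n^2), \tag{10}$$
where
$$V_i=n(S_{v_i+\bar u_i}-S_{v_i})-\tfrac12\mu'\lambda\bar u_i^2 .$$

Condition on $\mathcal H_i=\mathcal F_{s_{i-1}+w}$, which contains the event $\{i\le m\}$. Since $v_i-\varepsilon n\ge s_{i-1}+w$, the source near $v_i$ has not yet been seen. In particular, $\mathbb E[\zeta_i|\mathcal H_i]=O(n)$ by (F1).

In the medium regime, apply (F2) on the window around $v_i$ and maximize over $\bar u_i$. By (6) with $L=1$,
$$\mathbb E[V_i|\mathcal H_i]\le\mu'^{-1/3}c_*\kappa n^{4/3}+O(n\ln n). \tag{11}$$

In the short regime, $\tau=v_i+\bar u_i+w$ is a stopping time, being the median of three stopping times. Thus $\mathbb E[S_\tau-S_{v_i}|\mathcal H_i]=O(1)$, and we may replace $S_{v_i}$ by $S_\tau$ in $V_i$. Put $\ell=\sqrt{n/w^{3/2}}$. By (F2) and Brownian scaling,
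$$\mathbb E[V_i|\mathcal H_i]\le\sigma n\sqrt w\;\mathbb E\sup_y\Big\{B_1(y)-B_1(y+1)-\frac{cy^2}{\ell^2}\Big\}+O(n\ln n).$$

Let $M_j$ be the maximum of $B_1(y)-B_1(y+1)$ on $[j,j+1]$. By (F3), $\mathbb Ee^{aM_j}\le e^{Ca+a^2/2}$. For $a\ge1$, Jensen's inequality bounds the expected supremum by
$$\frac1a\ln\sum_{j\in\mathbb Z}e^{Ca+a^2/2-ac(|j|-1)_+^2/\ell^2}\le C+\frac a2+\frac{\ln(C\ell)}a .$$
Choosing $a=\sqrt{2\ln\ell}$ gives
$$\mathbb E[V_i|\mathcal H_i]\le(1+o(1))\,ng. \tag{12}$$

Insert (11) or (12) into (10). Use $\mathbb Em\le T/n+e_0+2$ and $\Omega^2=o(ng)$. Letting $T\to\infty$, then $n\to\infty$, and then $\theta\to0$ proves the proposition in these two regimes.

### 2) Long forecasts

Let $y_t=-(\xi_t-\lambda)\min\{R^s_t,2n\}$. Exchanging the order of summation gives $Z=\sum_{t=1}^Ty_t$. The same exchange, restricted to an interval $I$, gives the following property for any schedule.

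$(*)$ The quantity $\sum_{t\in I}y_t$ is a sum of at most $|I|+2n$ increments of $-S$, each over a subinterval of $I$ of length at most $2n$.

Let $\omega=\min\{w,\lceil n^{4/3}\rceil\}$, and fix an integer $k\ge4$. Consider a deterministic interval $I=(t_0+2\omega,\,t_1-2\omega]$ with $t_0\ge1$ and $\omega\le|I|\le k\omega$. Its *neighborhood* is $I^+=[t_0,t_1]$.

Let $\Psi(I)$ be the part of $\Psi$ due to gaps with both endpoints in $I^+$. Let $\chi(I)$ indicate that an irregular gap meets $I^+$. We show that, for each fixed $b>0$,
$$\mathbb E\Big[\sum_{t\in I}y_t-b\Psi(I)\Big]\le(b^{-1/3}+o(1))\,g\,|I^+|+C\omega\Omega\,\mathbb E\chi(I). \tag{13}$$

*Relaxation.* Let $L=\lceil|I^+|/((1-\varepsilon)n)\rceil$. For an integer $a\in[t_0,t_0+2n]$, let $\mathcal R_a$ be the set of integer sequences $a=r_0<\dots<r_L$ with all gaps regular. Define
$$\Phi_a=\max_{r\in\mathcal R_a}\Big\{-\sum_{t\in I}(\xi_t-\lambda)R_t^r-\frac{b\lambda}2\sum_{i=1}^L(r_i-r_{i-1}-n)^2\Big\}.$$
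Let $a^\circ$ be the smaller of $t_0+2n$ and the first delivery at or after $t_0$.

If $\chi(I)=0$, the deliveries in $I^+$ start at $a^\circ$ and extend past $I$. Padded with gaps of length $n$, they form a member of $\mathcal R_{a^\circ}$. The bracket in (13) is then at most $\Phi_{a^\circ}$.

If $\chi(I)=1$, apply $(*)$ to the actual schedule and to the periodic member of $\mathcal R_{a^\circ}$. The bracket is then at most $\Phi_{a^\circ}+C\omega\Omega$. It remains to bound $\mathbb E\Phi_{a^\circ}$.

*Gaussian comparison.* Given $\mathcal F_{t_0+2\omega}$, couple the source on $I$ with $W$ by (F2). The motion $W$ is independent of $\mathcal F_{t_0+2\omega}$. Let $\Phi'_a$ be $\Phi_a$ with the increments of $S$ replaced by those of $\sigma W$. By $(*)$,
$$\mathbb E\max_a|\Phi_a-\Phi_a'|=O(|I|\ln n)=o(g|I|).$$

Take $\Lambda=(1+\varepsilon)n$. By Lemma 2, the difference between the Gaussian terms of $r$ and $r'$ has variance at most $\sigma^2\Lambda^2\sum_i|r_i-r_i'|$. This is exactly the corresponding variance for the family
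$$\sigma\Lambda\sum_{i=1}^LB_i(r_i-a-in),\qquad r\in\mathcal R_a .$$
Subtract the same quadratic penalty from both families. Since $\ln L\sim\ln(\omega/n)$, (F3), (6) and Lemma 1 give
$$\mathbb E\Phi'_a\le\Big(\frac{\sigma^4\Lambda^4}{b\lambda}\Big)^{1/3}F_L\le(b^{-1/3}+o(1))\,g\,|I^+|. \tag{14}$$

*The starting point.* If $\omega=w$, then $a^\circ$ is measurable with respect to $\mathcal F_{t_0+2n+w}\subset\mathcal F_{t_0+2\omega}$. It is independent of $W$, so (14) holds for $a=a^\circ$. This is where the limit on the forecast is used.

If $\omega<w$, we maximize over all $2n+1$ values of $a$. Each Gaussian term has variance at most $Cn^2|I|$. By (F3), the maximization adds at most $Cn\sqrt{|I|\ln n}$ to (14). This is $o(g|I|)$, because now $|I|\ge n^{4/3}$ and $g\ge cn^{1/3}\ln n$. This proves (13).

*Summation.* Partition time into intervals of lengths $k\omega$ and $4\omega$, alternately. Within either family, no gap has both endpoints in two different neighborhoods. Apply (13) with $b=\mu'$ to the first family and with $b=\theta$ to the second. The intervals near $0$ and $T$ contribute an amount bounded independently of $T$.

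This leaves a penalty $\theta\Psi$, which covers the $\chi$ terms. Indeed, an irregular gap of length $d$ meets $O(1+d/\omega)$ neighborhoods. Its total charge is $O((n+d)n^{5/6}\sqrt{\ln n})$, which is of smaller order than (8). Hence
$$\limsup_{T\to\infty}\frac1T\mathbb E[Z-\mu\Psi]\le\Big(\mu'^{-1/3}+\frac{8\theta^{-1/3}}{k+4}+o(1)\Big)g .$$
Let $n\to\infty$, then $k\to\infty$, and then $\theta\to0$. No bound on $m$ was used in this regime. ∎

## Appendix C: Proof of Proposition 2

It suffices to construct plans that gain $(1-O(\theta))g$ for small $\theta$. Write $f_i=s_i-i\nu$, so that $f_0=f_L=0$. Since $\mathbb ES_t=0$ for deterministic $t$,
$$\mathbb E\,\mathcal C=\frac{\lambda L\nu(\nu+1)}2+\lambda\mathbb ED(f)-\nu\sum_{i<L}\mathbb ES_{s_i}-\sum_{i<L}\mathbb E[(f_{i+1}-f_i)S_{s_i}]. \tag{15}$$
By Cauchy–Schwarz and (F1), the last sum is $O\big(L\sqrt{n\,\mathbb ED(f)}\big)$.

### 1) Short forecasts

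Here the sensor transmits just before a predicted lull. Fix $L=\lceil1/\theta\rceil$, and let $\ell=\lfloor\sqrt{n/w^{3/2}}\rfloor$. For $0<i<L$, let $s_i$ be the first $t\in\{i\nu+jw:0\le j<\ell\}$ such that
$$S_{t+w}-S_t\le-(1-\theta)g .$$
If there is no such slot, let $s_i=i\nu+\ell w$.

We have $g\sim\sigma\sqrt{2w\ln\ell}$ and $g\gg\ln n$. By (F2), each trial succeeds, given the earlier ones, with probability at least
$$\Pr[\sigma W(w)\le-(1-\theta/2)g]-n^{-2}\ge\ell^{-(1-\theta/2)} .$$
So some trial succeeds with probability $1-o(1)$.

The time $s_i+w$ is a stopping time, and the event that all trials fail is determined by the source up to $i\nu+\ell w$. Thus (F1) gives
$$\mathbb ES_{s_i}=\mathbb E[S_{s_i}-S_{s_i+w}]+O(1)\ge(1-\theta-o(1))g .$$
Also, $D(f)\le L\ell^2w^2\le Ln\sqrt w=o(ng)$. Substitution in (15) shows that the plan gains $(1-2\theta-o(1))g$.

### 2) From Brownian paths to plans

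For $0<i<L$, consider the disjoint windows $[i\nu-U,i\nu+U]$, where $U\le\nu/4$ is an integer. Once the sensor sees the source on window $i$, it privately draws the Brownian motion of (F2) from its conditional law given that piece of the source.

Centering this motion at $i\nu$ gives a two-sided Brownian motion $\tilde B_i$, which we extend independently beyond $[-U,U]$. It satisfies
$$\mathbb E\sup_{|u|\le U}|S_{i\nu+\lfloor u\rfloor}-S_{i\nu}-\sigma\tilde B_i(u)|=O(\ln n).$$
Conditionally on the source before window $i$ and on the earlier draws, $\tilde B_i$ is a standard Brownian motion. Hence the $\tilde B_i$ are independent.

Put $\rho=(\sigma\nu/\lambda)^{2/3}$ and $B_i(y)=\rho^{-1/2}\tilde B_i(\rho y)$. Given a path $x$ with $x_0=x_L=0$ and $\rho\max_i|x_i|\le U$, set $f_i=\lfloor\rho x_i\rfloor$. Then
$$\sigma\nu\sqrt\rho=\lambda\rho^2=\kappa\nu^{4/3},\qquad D(f)\le(\rho^2+\rho)D(x)+L\rho .$$
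By (15),
$$\mathbb E\,\mathcal C\le\frac{\lambda L\nu^2}2-\kappa\nu^{4/3}\,\mathbb EA(x)+O\Big(Ln\ln n+n^{2/3}\mathbb ED(x)+Ln^{7/6}\sqrt{L+\mathbb ED(x)}\Big). \tag{16}$$

### 3) Medium forecasts

Fix $y_0$ such that $\mathbb E\max_{|y|\le y_0}\{B_1(y)-y^2/2\}\ge(1-\theta)c_*$. Let $j=\lfloor(1-\theta)L\rfloor$. For $i\le j$, choose the step $y=x_i-x_{i-1}\in[-y_0,y_0]$ that maximizes $B_i(x_{i-1}+y)-y^2/2$. After step $j$, return linearly to $x_L=0$.

The first $j$ steps are i.i.d. and symmetric. Thus, for a sufficiently large constant $L$,
$$\mathbb EA(x)\ge j(1-\theta)c_*-\frac{y_0^2}{2\theta}\ge(1-3\theta)c_*L .$$

Take $U=\lceil\rho Ly_0\rceil=O(n^{2/3})$. Since $2U\le w$, each window is visible from its first slot, so the plan has forecast $w$. The error in (16) is $O(n^{7/6})=o(ng)$, as required.

### 4) Long forecasts

Let $L$ be the largest power of two not exceeding $\min\{w/(2n),\,n^{1/3}/\ln n\}$, and let $U=\lfloor\nu/4\rfloor$. All $L\nu$ slots are visible at time zero, and $\ln L\sim\ln\min\{w/n,n^{1/3}\}$.

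Let $x^*$ attain $P_L$. Use $x=x^*$ if $\rho\max_i|x_i^*|\le U$, and $x=0$ otherwise. We have $\max_i|x_i^*|^2\le2LD(x^*)$ and $\mathbb ED(x^*)\le\mathbb EP_L=O(L\ln L)$. By Markov's inequality, the second case has probability $O(L^2n^{-2/3}\ln L)=o(1)$.

Convergence in mean in (5) now gives $\mathbb EA(x)\sim a_*L\ln L$. The error in (16) is $O(Ln^{4/3})=o(Lng)$. The plan therefore gains $(1-o(1))g$. ∎

## Appendix D: Proof of Proposition 3

We update slightly faster when the battery is more than half full and slightly slower otherwise, an idea taken from [3].

*The policy.* Time is divided into epochs. An epoch begins with $\lceil\bar E/(2\beta)\rceil=O(n^2)$ silent slots and continues with $K=\lceil n^4\rceil$ frames. Each frame executes one plan.

Let $Y$ be the energy harvested minus the attempts charged since the start of the epoch, ignoring the battery limits. A frame uses $\nu_-$ if $Y\ge\bar E/2$ at its start, and $\nu_+$ otherwise. At each target $s_0,\dots,s_{L-1}$, the sensor transmits in consecutive slots until it succeeds. If the battery is empty, or $n/4$ slots have passed since the target, the remaining attempts are simulated at once with private coins and are still charged to $Y$.

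The numbers of attempts charged to the targets are then i.i.d. geometric, and independent of the source and the harvest. Hence the frame boundaries are independent of the source, and the source is stationary at the start of every frame. The epoch lengths are i.i.d. and at most $n^6$.

*Outages are rare.* Call an epoch *good* if all of the following hold:

- No target needs more than $n/4$ attempts.
- No frame harvests or charges more than $\bar E/8$ units.
- $Y\in[3\bar E/8,5\bar E/8]$ after the silent slots.
- $Y\in[\bar E/4,3\bar E/4]$ at every frame boundary.

In a good epoch, $Y\le\bar E$ throughout, so (2) implies that the true battery level is at least $Y$. During the frames, $Y\ge\bar E/8$. Thus no attempt is simulated.

Since $L=o(\bar E)$, Chernoff bounds show that the first three conditions fail with probability at most $n^{-21}$.

For the fourth condition, the increment $\zeta$ of $Y$ over a frame that uses $\nu_-$ satisfies
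$$\ln\mathbb Ee^{a\zeta}\le-\frac{aL\delta}{2p_s}+CLa^2\le0\qquad\text{for }a=c\delta .$$
Under the first three conditions, exceeding $3\bar E/4$ requires a rise of $\bar E/8$ during a run of such frames. By the maximal inequality for supermartingales, this has probability at most $e^{-c\delta\bar E/8}=n^{-cC_1/8}$ for each starting frame. Falling below $\bar E/4$ is treated in the same way. For large $C_1$, epochs are therefore bad with probability at most $n^{-20}$, independently of one another.

*The cost.* Let $\nu_j$ be the spacing used in frame $j$, and let $\Theta=L\sum_j\nu_j$. The expected change of $Y$ over the $K$ frames is $\beta\mathbb E\Theta-KL/p_s$. It is also $O(\bar E)$, where bad epochs are handled by Cauchy–Schwarz. Hence $\mathbb E\Theta=KLn+O(n^2)$.

Using $\nu_j^2=2n\nu_j-n^2+O(\delta^2n^2)$, the expected total cost of the plans in an epoch is at most
$$\mathbb E\sum_jL\nu_j\Big(\frac{\lambda\nu_j}2-g'\Big)=KLn\Big(\frac{\lambda n}2-g'+O(1+\delta^2n)\Big).$$

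Consider a good epoch that follows a good epoch. The true VIA exceeds the planned VIA only during the silent slots and while a target awaits its delivery. The silent slots and the first target cost $O(n^4)$. Each later target waits $O(1)$ slots on average, with VIA $O(n)$. These costs total $O(KLn)$ in expectation.

In any other epoch after the first, the total cost is at most $n^{12}(2+j)$, where $j$ is the number of consecutive bad epochs immediately before it. Such epochs contribute $o(1)$ in expectation per epoch. The initial state does not affect the long-run average.

Dividing by the mean epoch length $KLn+O(n^2)$ proves the proposition. ∎

## Appendix E: Proof of Theorem 1, Part 3

This is a square-root buffer argument of the type used in [19]. Write $Q=E_{\max}$, and divide $[1,T-1]$ into windows of $T_0=K_0Q^2n$ slots, where $K_0$ is a large integer constant.

The number of attempts in a window is at most $Q$ plus its harvest. Indexing the channel outcomes by attempt, the number of deliveries is stochastically at most $Q+\mathrm{Bin}(T_0,1/n)$. By the Berry–Esseen theorem, it is at most $K_0Q^2-2Q$ with probability at least $1/4$. On that event, the deliveries cut the window into at most $j=K_0Q^2-Q$ pieces.

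The function $d\mapsto\psi((d-n)_+)$ is convex and vanishes at zero, so it is superadditive. Cutting gaps at the window boundaries therefore cannot increase its sum. By Jensen's inequality, such a window contributes at least
$$\lambda j\,\psi(Qn/j)\ge\frac{\lambda n^2}{2K_0}$$
to $\Psi$. Hence $\liminf_T\mathbb E\Psi/T\ge cn/Q^2$.

Finally, write $\Psi-Z=\Psi/2-(Z-\Psi/2)$ in (4), and apply Proposition 1 with $\mu=1/2$. This gives $G_w\le(2^{1/3}+o(1))g-cn/Q^2$. ∎

## References

[1] R. D. Yates, "The age of gossip in networks," *IEEE ISIT*, 2021.

[2] M. Salimnejad, M. Kountouris, A. Ephremides, and N. Pappas, "Age of information versions: a semantic view of Markov source monitoring," arXiv:2406.14594.

[3] X. Wu, J. Yang, and J. Wu, "Optimal status update for age of information minimization with an energy harvesting source," arXiv:1706.05773.

[4] A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, "Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies," arXiv:1806.07271.

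[5] B. T. Bacinoglu, Y. Sun, E. Uysal, and V. Mutlu, "Optimal status updating with a finite-battery energy harvesting source," arXiv:1905.06679.

[6] M. Salimnejad, A. Ephremides, M. Kountouris, and N. Pappas, "Optimizing version innovation age for monitoring Markovian source in energy-harvesting systems," arXiv:2410.11521.

[7] J. P. Champati, M. Skoglund, and J. Gross, "Detecting state transitions of a Markov source: Sampling frequency and age trade-off," arXiv:2001.10381.

[8] D. R. Dooly, S. A. Goldman, and S. D. Scott, "On-line analysis of the TCP acknowledgment delay problem," *J. ACM*, vol. 48, 2001.

[9] H. M. Wagner and T. M. Whitin, "Dynamic version of the economic lot size model," *Management Science*, vol. 5, 1958.

[10] S. Axsäter, "A sequential lot sizing heuristic with optimal average performance," *Management Science*, vol. 34, no. 11, 1988.

[11] E. Bayraktar and Z. Zhou, "On an optimal stopping problem of an insider," *Theory Probab. Appl.*, vol. 61, 2017.

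[12] F. Otto, M. Palmieri, and C. Wagner, "On minimizing curves in a Brownian potential," arXiv:2503.12471.

[13] F. Otto and M. Palmieri, "Quantitative homogenization of the maximal action of curves in a Brownian potential," arXiv:2604.27519.

[14] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, vol. 9, 1989.

[15] S. Janson, G. Louchard, and A. Martin-Löf, "The maximum of Brownian motion with parabolic drift," arXiv:1002.0497.

[16] F. Merlevède and E. Rio, "Strong approximation for additive functionals of geometrically ergodic Markov chains," *Electron. J. Probab.*, vol. 20, 2015.

[17] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*. Springer, 2007.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[19] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.
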